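# Symmetric Bandits with an Arbitrary Hidden Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran, Ta, Mandal and Tran-Thanh asked whether a bandit learner can escape the curse of dimensionality by using a symmetry that it does not know. For rewards linear in the coordinates, they proved that an unrestricted hidden group does not help, and their positive results assume a short list of candidates. We show that no list is needed in a pairwise model of the multi-agent problem that motivates their question.

A team of $d$ agents interacts in pairs, and each agent reports a noisy output. The reward is invariant under an arbitrary unknown permutation group whose fixed-point subspace has dimension at most $d_0$. We give an algorithm with regret $O(d_0^8\,T^{2/3}\log^7(dT))$. The exponent $2/3$ is optimal, and without symmetry the regret is linear for $\Omega(d)$ rounds. With scalar feedback, the same hidden symmetry lowers the cost of learning the reward from $\Omega(d^3)$ to $\tilde\Theta(d^2)$ rounds.

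The proof replaces the cardinality assumption by a counting theorem that holds for all permutation groups. It also shows that a covariance matrix with hidden symmetry can be estimated from polylogarithmically many samples.

## 1 Introduction

A bandit problem in high dimension can be solved quickly only if its reward has structure. Symmetry is a natural candidate. In a large team, many agents play interchangeable roles, although the learner rarely knows which ones. Tran et al. [1] formalised this with a linear reward that is invariant under a hidden group $\mathcal G$ of coordinate permutations. They asked whether such a symmetry can remove the polynomial dependence of the regret on the dimension $d$.

Their answer has two parts. If the learner knows only that the fixed-point subspace of $\mathcal G$ has dimension at most $d_0$, the regret on the cube is $\Omega(d\sqrt T)$, even for $d_0=2$. If that subspace belongs to a known list of size $d^{O(d_0)}$, then model selection gives regret $\tilde O(d_0^{2/3}T^{2/3})$ on suitable arm sets. The list is a strong form of prior knowledge, since there are already exponentially many ways to split the agents into two coalitions.

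This leaves open whether symmetry *alone* can break the curse of dimensionality. The example behind [1] is a company whose subcontractors cooperate in secret. We keep the arm set of their impossibility result, and add two features of that example: the agents interact in pairs, and the company sees each agent's output. The problem then has about $d^2/2$ unknowns. Our contributions are as follows.

1. We show that this problem is hard without symmetry: the regret is linear for $\Omega(d)$ rounds. It remains hard with symmetry if the feedback is scalar, the interactions are not reciprocal, they involve three agents, or exploration is not adaptive (Section 3).
2. We prove that hidden symmetry alone breaks the curse. One algorithm has regret $O(d_0^8T^{2/3}\log^7(dT))$ for **every** subgroup whose fixed-point subspace has dimension at most $d_0$. We assume no list, separation, sparsity or low rank (Theorem 4).
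3. We prove a substitute for the cardinality assumption of [1]. On any $s$ coordinates, invariant matrices of rank $\rho$ follow only $\exp\tilde O(d_0^2\rho+s)$ equality patterns, over all groups together (Theorem 6). This yields a covariance estimator that needs $O(d_0^2\log^4d)$ samples and does not know the group (Theorem 7).
4. With scalar feedback the problem is an ordinary linear bandit. Even there, an unrestricted hidden subgroup saves a factor of about $d$ in the cost of learning the reward (Theorem 11).

These results concern the number of rounds. The algorithm is not computationally efficient, and we have not optimised the powers of $d_0$ and $\log d$. Proofs are in the Appendix.

### 1.1 Related Work

**Sparse and low-rank bandits.** Hao et al. [2] obtain $T^{2/3}$ regret under sparsity by exploring with a fixed distribution, and [1] follows the same plan. Bandits with unit-level feedback on an unknown network have been analysed for sparse networks [3, 4]. Low-rank quadratic rewards can be optimised by the noisy power method [5, 6], which our amplification step builds on. Our class includes dense matrices of nearly full rank, with absolute row sums of order $\sqrt d$.

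**Model selection.** Amsel et al. [7] approximate a matrix from a finite family $\mathcal F$ in Frobenius norm, using $\tilde O(\sqrt{\log|\mathcal F|})$ exact matrix-vector products. They show that this is nearly optimal for general families. Here $\log|\mathcal F|$ is at least of order $d$, so such bounds are polynomial in $d$.

**Symmetry in learning.** A known group helps in Lipschitz bandits [8] and in covariance estimation [9]. Graczyk et al. [10] develop Bayesian selection of an unknown group for Gaussian models. Soleymani et al. [11] discover subgroups of bounded index in regression, and Tahmasebi and Weber [12] study symmetry discovery for dynamical systems. We know of no earlier regret bound that is polylogarithmic in $d$ over all subgroups with a low-dimensional fixed-point subspace.

**Tools.** Our counting theorem rests on an enumeration theorem of Jaikin-Zapirain and Pyber [13], which uses the classification of finite simple groups. Passing to logarithmically many group elements is in the spirit of [14]. We also borrow the ideas of algebra refinement [15], self-correction [16] and leverage-score sampling [17]. Proposition 1 combines the planted instance of [18] with a truncated likelihood argument in the style of [19].

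## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle B,B'\rangle=\operatorname{tr}(B^\top B')$. The constants $C$ and $c_0$, and all implicit constants, are absolute. Throughout, $d,T\ge2$.

The arm set is $\mathcal X=[-1,1]^d$, with one coordinate per agent. In round $t$ the learner plays $x_t\in\mathcal X$ and observes the agents' outputs
$$y_t=\theta+Ax_t+\eta_t,\qquad \eta_t\sim N(0,I_d)\ \text{independently}.$$
Both $\theta\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$ are unknown. Interactions are *reciprocal*, meaning that $A=A^\top$. This holds automatically when the outputs are the partial derivatives of a common quadratic objective.

Agent $i$ earns $x_{t,i}y_{t,i}$. The mean reward and the regret are
$$f(x)=\tfrac1d\langle x,\theta+Ax\rangle-c(x),\qquad \mathbf R_T=\mathbb E\sum_{t=1}^T\Big(\sup_{\mathcal X}f-f(x_t)\Big),$$
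where $c:\mathcal X\to[0,1]$ is a known cost, possibly zero.

**Assumption 1 (Bounded reward).** $|\langle x,\theta+Ax\rangle|\le d$ for all $x\in\mathcal X$.

Applying this at $\pm x$ for unit vectors $x$ gives $\|A\|\le d$.

**Group and fixed-point subspace.** We identify $g\in\mathcal S_d$ with the matrix satisfying $ge_i=e_{g(i)}$. Since the parameter is now a matrix, the fixed-point subspace of $\mathcal G\le\mathcal S_d$ is
$$\mathrm{Fix}_{\mathcal G}=\{B\in\mathbb R^{d\times d}: gBg^\top=B\ \text{ for all } g\in\mathcal G\}.$$
It consists of the matrices that are constant on each orbit of $\mathcal G$ on $[d]^2$. These orbits are called *orbitals*, and their number is $\dim\mathrm{Fix}_{\mathcal G}$.

**Assumption 2 (Hidden symmetry).** Some $\mathcal G\le\mathcal S_d$ with $\dim\mathrm{Fix}_{\mathcal G}\le d_0$ fixes $\theta$ and $A$. The learner knows $d_0$ and nothing else about $\mathcal G$.

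We may take $d_0\le d^2$. The following structures satisfy Assumption 2 under any unknown labelling of the agents.

| Hidden structure | $d_0$ |
|---|---|
| $k$ coalitions of arbitrary sizes | $k^2+k$ |
| Leaves of a regular tree of depth $h$ | $h+1$ |
| Cells of a grid, interacting by row and column | $4$ |
| A perfect matching | $3$ |
| $A_{ij}=\chi(i-j)/\sqrt d$, with $\chi$ the Legendre symbol of a prime $d\equiv1 \pmod 4$ | $3$ |

Thus there can be $e^{\Omega(d\log d)}$ candidate subspaces already for $d_0=3$.

The space $\mathrm{Fix}_{\mathcal G}$ is an algebra that contains $I$ and is closed under transposition. It therefore contains the spectral projectors of each of its symmetric elements, and such an element has at most $d_0$ distinct eigenvalues. Also, $\mathcal G$ has at most $d_0$ orbits on $[d]$.

## 3 Impossibility Results

We first show that per-agent feedback is not enough by itself.

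**Proposition 1 (Symmetry is needed).** *Let $c=0$ and let $d$ be large. For every algorithm there is an instance with $\theta=0$ and $0\preceq A\preceq I$ such that $\mathbf R_T\ge c_0\min\{T,d\}$. This holds even without noise.*

Now replace each of $k$ agents by $d/k$ copies, so that a $k\times k$ matrix $A'$ becomes $A'\otimes\frac kd\mathbf 1\mathbf 1^\top$. This gives regret $\Omega(\min\{T,k\})$ with $d_0=k^2+k$. Hence polynomial dependence on $d_0$ is unavoidable.

Next, symmetry stops being enough if we relax the model or restrict the learner.

**Proposition 2.** *Let $c=0$, let $d$ be large, and let $T\le c_0d/\log d$. In each of the following variants, every algorithm has $\mathbf R_T\ge T/8$ on some instance with $|f|\le1$ and at most two hidden coalitions.*

- *(a) Only the total payoff $\langle x_t,y_t\rangle$ is observed.*
- *(b) The matrix $A$ need not be symmetric.*
- *(c) Three-way interactions are allowed, so that $Ax$ is replaced by $\mathcal A(x,x,\cdot)$ for a symmetric tensor $\mathcal A$.*
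- *(d) The algorithm explores without looking at its observations, and then commits.*

Part (d) covers exploration with a fixed distribution, as used in [1, 2]. Finally, the exponent of $T$ cannot be below $2/3$.

**Proposition 3.** *Let $d\ge8T$ be a power of two. There is a cost $c$ such that every algorithm has $\mathbf R_T\ge T^{2/3}/4$ on some instance satisfying Assumptions 1 and 2 with $d_0=3$.*

## 4 The Case of General Hidden Subgroups

### 4.1 The Amplify-Refine-then-Commit Algorithm

The algorithm never identifies $\mathcal G$. It maintains four objects:

- a partition $\mathcal P$ of $[d]$ into unions of orbits;
- a subalgebra $\mathcal L\subseteq\mathrm{Fix}_{\mathcal G}$ that contains $I$ and is closed under transposition;
- a symmetric estimate $\widehat A\in\mathrm{Fix}_{\mathcal G}$;
- a scale $\gamma>0$.

Let $\mathcal P(i)$ be the cell containing $i$. The normalised residual is
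$$M=\gamma^{-1}\Lambda^{-1/2}(A-\widehat A)\Lambda^{-1/2},\qquad \Lambda=\operatorname{diag}\big(d/|\mathcal P(i)|\big).\tag{1}$$
It lies in $\mathrm{Fix}_{\mathcal G}$, and the algorithm keeps $\|M\|\le1$.

A *call* to $M$ at $z\in\mathbb R^d$ with noise $\sigma$ returns $Mz+\sigma\xi$, for a fresh $\xi\sim N(0,I)$. An *experiment* draws a standard Gaussian vector and then makes a fixed number of calls. Each call point, and the output, is a fixed linear combination of the initial vector and the earlier answers, with coefficients in $\mathrm{Fix}_{\mathcal G}$. All these vectors are therefore centred Gaussian, with covariance in $\mathrm{Fix}_{\mathcal G}$. The experiment is *admissible* if $\mathbb E\|z\|^2\le10d$ at every call point $z$.

> **Algorithm 1: Amplify, Refine, then Commit (ARC)**
>
> **Input:** $d_0,\varepsilon,\delta$.
>
> 1. Set $\mathcal P=\{[d]\}$, $\mathcal L=\mathbb RI$, $\widehat A=0$, $\gamma=d$ and $w=1/(24d_0)$.
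> 2. While $\gamma>\varepsilon/(2d_0)$:
>    - **Fit.** Estimate a symmetric $\widehat M\in\mathcal L$ such that
>    $$|\langle M-\widehat M,Q\rangle|\le\tfrac1{10}\operatorname{tr}Q\quad\text{for all } Q\in\mathcal L \text{ with } Q\succeq0.\tag{2}$$
>    - **Amplify.** Consider both matrices $F=\pm(M-\widehat M)/3$, each $a=\frac1{12}+jw$ with $0\le j<2d_0$, and each integer $K\ge1$ with $4^K\le4d$. For each choice, run the experiment of Proposition 9 repeatedly. Estimate its output covariance on disjoint batches (Theorem 7), and round the estimates to one matrix $B$ (Proposition 8).
>    - **Refine.** If some $B$ is not in $\mathcal L$, replace $\mathcal L$ by the algebra generated by $\mathcal L$, $B$ and $B^\top$. Otherwise add $\gamma\Lambda^{1/2}\widehat M\Lambda^{1/2}$ to $\widehat A$ and halve $\gamma$.
> 3. Estimate $\theta$ by playing $x=0$. Commit to an $\varepsilon$-maximiser of $\widehat f(x)=\frac1d\langle x,\widehat\theta+\widehat Ax\rangle-c(x)$.
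>
> All experiments are run through Proposition 10. An experiment reported inadmissible is skipped. If a finer partition is returned, it replaces $\mathcal P$ and the next iteration begins.

### 4.2 Regret Analysis

**Theorem 4 (Regret upper bound).** *Under Assumptions 1 and 2, Algorithm 1 with $\delta=1/T$ and $\varepsilon=\min\{\frac12,\ d_0^8T^{-1/3}\log^7(dT)\}$ satisfies*
$$\mathbf R_T=O\big(d_0^8\,T^{2/3}\log^7(dT)\big).$$

The theorem follows because exploration learns the reward on the entire cube.

**Lemma 5 (Exploration error).** *Let $\varepsilon,\delta\in(0,\frac12]$ and $L=\log(d/(\varepsilon\delta))$. Under Assumptions 1 and 2, Algorithm 1 explores for $O(d_0^{24}L^{19}/\varepsilon^2)$ rounds, and $\sup_{\mathcal X}|\widehat f-f|\le\varepsilon$ with probability at least $1-\delta$.*

**Remark (Why model selection is not enough).** Each round returns $d$ numbers, so one might hope to select among $e^{\tilde O(d)}$ models in a few rounds. This controls the error on a *random* arm. It misses a component such as $ss^\top/d$ with $s\in\{\pm1\}^d$, which changes the optimal value by a constant.

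Power iteration can amplify a component of low rank $r$. However, Gaussian samples from that component concentrate only at rate $e^{-O(r)}$ each, which is too weak for a union bound over all models. Moreover, subtracting an approximate estimate destroys the symmetry of the residual. Steps 1 and 2 below remove the first obstacle, and Step 3 removes the second.

**Proof sketch of Lemma 5.**

**Step 1 - Counting patterns locally.** A matrix of low rank involves only low-dimensional representations of $\mathcal G$. Up to relabelling, there are few ways for a group to act on such representations.

**Theorem 6 (Local cardinality bound).** *For every $S\subseteq[d]$ and $\rho\ge1$ there is a family $\mathcal Q(S,\rho)$ of partitions of $S\times S$, each with at most $d_0$ classes, such that*
$$\log|\mathcal Q(S,\rho)|\le Cd_0^2\rho\log^2d+|S|\log d$$
*and the following holds. For every $\mathcal G$ with $\dim\mathrm{Fix}_{\mathcal G}\le d_0$, and every symmetric $B\in\mathrm{Fix}_{\mathcal G}$ of rank at most $\rho$, the restriction of $B$ to $S\times S$ is constant on the classes of some member of $\mathcal Q(S,\rho)$.*

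**Step 2 - Estimating a covariance.** We perform model selection on random sets of about $\operatorname{tr}\Sigma$ coordinates. On such sets the number of patterns matches the available concentration.

**Theorem 7 (Covariance estimation with hidden symmetry).** *Let $\alpha\in(0,\frac12)$. There is an estimator that uses $O(\alpha^{-4}d_0^2\log^4(d/\alpha))$ independent samples from $N(0,\Sigma)$ and has the following properties, for every $\mathcal G$ with $\dim\mathrm{Fix}_{\mathcal G}\le d_0$ and every covariance $\Sigma\in\mathrm{Fix}_{\mathcal G}$. The law of its output $\widehat\Sigma$ is invariant under conjugation by $\mathcal G$. If $\|\Sigma\|\le1$, then*
$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le\alpha^2(1+\operatorname{tr}\Sigma).$$

For comparison, the sample covariance needs order $r$ samples to achieve this for a projector of rank $r$.

**Step 3 - Restoring exact invariance.** An estimate that is invariant in law can be made exactly invariant, without knowing the group.

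**Proposition 8 (Rounding).** *Let $\dim\mathrm{Fix}_{\mathcal G}\le d_0$, and let $\widehat B$ be a random matrix whose law is invariant under conjugation by $\mathcal G$. From $O(d_0^2\log(d/\delta))$ independent copies one can compute a matrix $B$ such that, with probability at least $1-\delta$, $B\in\mathrm{Fix}_{\mathcal G}$ and*
$$\|B-\Sigma\|_F^2\le\tfrac52\,\mathbb E\|\widehat B-\Sigma\|_F^2\quad\text{for every matrix }\Sigma.$$

**Step 4 - Sampling from the top eigenspace of the residual.**

**Proposition 9 (Amplification).** *Let $F\in\mathrm{Fix}_{\mathcal G}$ be symmetric, with $\|F\|\le1$ and no eigenvalue in $(a,a+w)\subset(0,1)$. Let $P$ be its spectral projector for $[a+w,1]$, of rank $r\ge1$, and let $d/r<4^K\le4d/r$. There is an admissible experiment, specified by $(d,a,w,K)$ alone, whose output covariance satisfies*
$$\|\Sigma\|\le2,\qquad \operatorname{tr}\Sigma\le2r,\qquad \|\Sigma-P\|_F\le10^{-3}\sqrt r.$$
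*It makes $KD$ calls to $F$ with noise $\Theta(D^{-5/2})$, where $D=O(w^{-2}\log d)$.*

**Proposition 10 (Running experiments on the cube).** *Consider an experiment with $n$ calls, at noise $\sigma$, to the matrix $M$ in (1). Let $m\ge Cd_0^2\log(dn/\delta)$. There is a procedure that plays $O(nm(1+m\gamma^{-2}\sigma^{-2}))$ rounds. It can be coupled with $m$ independent runs of the experiment so that, with probability at least $1-\delta$, it does one of the following:*

- *it returns those runs;*
- *it correctly reports that the experiment is inadmissible;*
- *it returns a strict refinement of $\mathcal P$ into unions of orbits.*

Suppose the fitted residual is still large. Steps 2–4 then give an exactly invariant approximation to one of its extreme spectral projectors. By (2), this matrix cannot lie in $\mathcal L$. So every iteration refines $\mathcal P$, enlarges $\mathcal L$, or halves $\gamma$, and each of the first two events happens at most $d_0$ times.

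## 5 Improved Bounds with Scalar Feedback

Suppose now that the learner observes only $f(x_t)$ plus standard Gaussian noise. Apart from the known cost, this is a linear bandit with features $(x,xx^\top)$. Hidden symmetry no longer removes the dependence on $d$. It does make the pairwise terms no more expensive to learn than the linear ones.

**Theorem 11.** *Consider learning $f$ from scalar feedback to uniform accuracy $\varepsilon\le c_0$, with probability at least $0.9$. Let Assumption 1 hold and let $d$ be large.*

1. *Under Assumption 2, $O(d^2d_0^{24}\log^{19}(d/\varepsilon)/\varepsilon^2)$ rounds suffice.*
2. *Under Assumption 2 with $d_0=6$, $\Omega(d^2/\varepsilon^2)$ rounds are necessary.*
3. *Without Assumption 2, $\Omega(d^3/\varepsilon^2)$ rounds are necessary.*

## 6 Conclusion and Future Work

For reciprocal pairwise interactions with per-agent feedback, the existence of a group with few orbitals is enough to make the regret polylogarithmic in the number of agents. The learner needs no list of candidate groups.

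Three questions remain open:

- Can the same guarantee be achieved in polynomial time? Our estimator searches exponentially many patterns.
- Is it enough for $\mathcal G$ to have few orbits on *agents*, as a hidden cyclic group does? Our rounding step needs few orbits on pairs.
- Is $\sqrt T$ regret possible when $c=0$? Proposition 3 uses a nonzero cost.

---

## Appendix A: Impossibility Results

Let $s$ be uniform on $\{\pm1\}^d$, let $\xi\sim N(0,I)$, and let $\Pi$ be a fixed orthogonal projector of rank $k$. We will use the bound
$$\mathbb Ee^{\|\Pi s\|^2/4}=\mathbb Ee^{\langle\Pi\xi,s\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\xi\|^2/4}=2^{k/2}.\tag{3}$$

### A.1 Proof of Proposition 1

Put $u=s/\sqrt d$ and $m=\lceil d/10\rceil$. Given $s$, let $Z\in\mathbb R^{m\times d}$ have independent rows with law $N(0,I-(1-\tau^2)uu^\top)$. The constant $\tau$ is fixed below. Set $A=I-Z^\top Z/(9d)$.

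**Arms far from $\pm s$ are suboptimal.** If $b\in\{\pm1\}^d$ and $\langle b,u\rangle^2\le3d/4$, the entries of $Zb$ are independent Gaussians of variance at least $d/4$. Recall that $\Pr(\chi^2_m\le\kappa m)\le(e\kappa)^{m/2}$. Hence there is an absolute $a\in(0,0.4)$ with $\Pr(\|Zb\|<2ad)\le4^{-d}$. Take $\tau=a/2$.

With probability $1-o(1)$, we have $\|Zb\|\ge2ad$ for all such $b$, together with $\|Z\|\le3\sqrt d$ and $\|Zs\|\le\tau d$. On this event, $0\preceq A\preceq I$ and $f(s)\ge1-a^2/36$.

Let $x\in\mathcal X$ satisfy $\langle x,u\rangle^2\le d/2$. We claim that $f(x)\le1-a^2/9$. This is immediate if $\|x\|^2\le(1-a^2/9)d$. Otherwise, a nearest vertex $b$ satisfies $\|x-b\|^2\le d-\|x\|^2\le a^2d/9$. Then $\langle b,u\rangle^2\le3d/4$, so $\|Zx\|\ge2ad-ad=ad$, and the claim follows. Each such arm therefore has regret at least $a^2/12$.

**The learner plays only such arms.** Let $V_t=\operatorname{span}(x_1,\dots,x_t)$ and $W_t=ZV_t$. Let $\mathcal F_t$ be generated by $s$, all noise and internal randomness, and the vectors $Zx_j$ and $Z^\top Zx_j$ for $j\le t$. Then $x_{t+1}$ is $\mathcal F_t$-measurable.

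Let $\mathbb P_0$ be the law under which $Z$ is standard Gaussian and independent of $s$. The density of the true law with respect to $\mathbb P_0$ is
$$\tau^{-m}\exp\big(-\tfrac12(\tau^{-2}-1)\|Zu\|^2\big).$$
Under $\mathbb P_0$, conditioning on $\mathcal F_t$ fixes $Z\Pi_{V_t}$ and $\Pi_{W_t}Z$, and leaves the complementary block standard Gaussian. Put $v=\|(I-\Pi_{V_t})u\|^2$ and $k=\dim W_t\le t$. The vector $(I-\Pi_{W_t})Zu$ then has conditional law $N(0,v(I-\Pi_{W_t}))$. So, when $v\ge1/2$, the density on $\mathcal F_t$ is at most
$$\tau^{-m}\big(1+(\tau^{-2}-1)v\big)^{-(m-k)/2}\le\tau^{-k}v^{-m/2}\le\tau^{-T}2^{m/2}.$$

The event that $t+1$ is the first time with $\|\Pi_{V_{t+1}}u\|^2>1/2$ belongs to $\mathcal F_t$, and $v\ge1/2$ on it. Under $\mathbb P_0$, the space $V_T$ is independent of $s$. Summing over $t$ and applying (3) gives
$$\Pr\big(\|\Pi_{V_T}u\|^2>\tfrac12\big)\le\tau^{-T}2^{m/2}\cdot2^{T/2}e^{-d/8}.$$
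This is $o(1)$ when $T\le c_0d$. Thus, with probability $1-o(1)$, the instance is valid and every round has regret at least $a^2/12$. For larger $T$, count only the first $\lfloor c_0d\rfloor$ rounds. ∎

### A.2 Proof of Proposition 2

Let the mean output at $x$ in the four variants be
$$\text{(a) } s,\qquad \text{(b) } \mathbf 1\langle s,x\rangle/d,\qquad \text{(c) } s\langle s,x\rangle^2/d^2,\qquad \text{(d) } s\langle s,x\rangle/d.$$
Each instance is invariant under the stabiliser of $s$, and $|f(x)|\le|\langle s,x\rangle|/d$. Also $\mathbb E\sup f\ge1/4$: use the arm $(\mathbf 1+s)/2$ in (b), and the arm $s$ otherwise. So it suffices to show that $\mathbb E|\langle s,x_t\rangle|\le d/8$.

By (3) and the Donsker–Varadhan inequality,
$$\mathbb E\langle s,x_t\rangle^2\le4d\,\big(I(s;x_t)+1\big),$$
where $I(\cdot\,;\cdot)$ is mutual information. In (a) and (b), each round is a scalar Gaussian channel with signal-to-noise ratio at most $d$. Hence $I(s;x_t)\le\frac T2\log(1+d)$. In (d), an exploration arm $x$ is independent of $s$, and contributes at most $\frac12\mathbb E\langle s,x\rangle^2/d\le\frac12$. Hence $I(s;x_t)\le T/2$. Both bounds suffice for small $c_0$.

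In (c), the divergence from the law with pure-noise outputs to the true law, averaged over $s$, is at most $\frac T2\cdot3d^2/d^3$. Pinsker's inequality gives
$$\mathbb E|\langle s,x_t\rangle|/d\le d^{-1/2}+\sqrt{3T/(4d)}\le1/8.\qquad∎$$

### A.3 Proof of Proposition 3

Index the agents by $\mathbb F_2^k$, and let $\chi_1,\dots,\chi_{d-1}$ be the nontrivial characters. Let $c=0$ on the arms $\pm\chi_j$ and $c=1$ elsewhere. Put $\theta=0$, $\varepsilon=T^{-1/3}/2$ and $A_j=\varepsilon\chi_j\chi_j^\top/d$. The affine maps whose linear part fixes $\chi_j$ preserve $A_j$ and $c$, and form a group with three orbitals.

When $A=0$, the regret equals the expected number $n$ of costly rounds. We may therefore assume $n\le T^{2/3}/2$.

Modify instance $j$ so that the arms $\pm\chi_j$ return pure noise. This does not change the probability that one of them is ever played. Since $\sum_j\langle x,\chi_j\rangle^2\le d^2$, the divergence from the instance $A=0$ to the modified instance, averaged over $j$, is at most $\varepsilon^2n\le1/8$.

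By Pinsker's inequality, for some $j$ the arms $\pm\chi_j$ are played with probability at most $T/(d-1)+1/4\le1/2$. Every other arm has regret at least $\varepsilon$. Hence $\mathbf R_T\ge\varepsilon T/2=T^{2/3}/4$. ∎

## Appendix B: The Case of General Hidden Subgroups

### B.1 Proof of Theorem 6

We use the following result.

**Theorem (Jaikin-Zapirain and Pyber [13, Proposition 6.1]).** *There is an absolute constant $C$ with the following property. For every prime $p$ and all $n,t\ge1$, the irreducible subgroups of $\mathrm{GL}_n(\mathbb F_p)$ that can be generated by $t$ elements fall into at most $p^{Ctn}$ conjugacy classes.*

**Few generators suffice.** Let $\mathcal G$ act on $\mathbb R^{d\times d}$ by conjugation, and write $\phi_g$ for the orthogonal map given by $g$. Let $\Pi$ project onto a subspace $W\perp\mathrm{Fix}_{\mathcal G}$. The average of $\phi_g$ over $\mathcal G$ is the projector onto $\mathrm{Fix}_{\mathcal G}$. So the average of $\|(I-\phi_g)\Pi\|_F^2$ is $2\dim W$.

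Since $\|I-\phi_g\|\le2$, some $(I-\phi_g)\Pi$ has rank at least $\frac12\dim W$. The vectors of $W$ fixed by this $g$ form a subspace of at most half the dimension. Starting from $W=\mathrm{Fix}_{\mathcal G}^\perp$ and iterating, we find $t=\lfloor2\log_2d\rfloor+1$ elements whose common fixed space is $\mathrm{Fix}_{\mathcal G}$. We replace $\mathcal G$ by the group they generate.

**A rational projector.** With $\chi$ ranging over the irreducible complex characters of $\mathcal G$, let
$$R=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\ \sum_{\chi(1)\le\rho}\chi(1)\chi(g^{-1})\,g.$$
This is the orthogonal projector onto the sum of all irreducible subrepresentations of $\mathbb C^d$ of dimension at most $\rho$. It is rational, because Galois conjugation permutes the characters in the sum. It commutes with $\mathcal G$ and with every element of $\mathrm{Fix}_{\mathcal G}$.

The multiplicities $m_\chi$ in $\mathbb C^d$ satisfy $\sum m_\chi^2=\dim\mathrm{Fix}_{\mathcal G}$. Hence $\operatorname{rank}R\le d_0\rho$. The range of $B$ is an invariant subspace of dimension at most $\rho$. So $B=RBR$, that is,
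$$B_{ij}=(Re_i)^\top B(Re_j).\tag{4}$$

**Reduction modulo a prime.** Let $J$ be the $0/1$ matrix of an orbital $O$. The common value of $R$ on $O$ is $\operatorname{tr}(RJ^\top)/|O|$. This trace is a sum of eigenvalues of the integer matrix $J^\top$, and it is rational, so it is an integer.

Thus the entries of $R$ are fractions in $[-1,1]$ with denominators at most $d^2$. The difference of two entries has numerator at most $2d^4$ in absolute value. Fix a prime $p\in(2d^4,4d^4]$. Then $R$ reduces to a matrix $\bar R$ over $\mathbb F_p$, and distinct entries stay distinct.

Put $u_i=\bar Re_i$, $\Omega=\{u_1,\dots,u_d\}$ and $U=\operatorname{span}\Omega$. Then $n=\dim U\le d_0\rho$ and $gu_i=u_{g(i)}$. Let $H$ be the image of $\mathcal G$ in $\mathrm{GL}(U)$.

If $u_i=u_j$, then $Re_i=Re_j$. So, by (4) and the invariance of $B$, the entry $B_{ij}$ depends only on the $H$-orbit of $(u_i,u_j)$. This defines a partition of $S\times S$ with at most $d_0$ classes. Let $\mathcal Q(S,\rho)$ be the set of all partitions that arise in this way as $\mathcal G$ varies.

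**Counting.** An element of $H$ is determined by the images of a basis chosen from $\Omega$, so $|H|\le d^n$. Since $p>d$, the prime $p$ does not divide $|\mathcal G|$. By Maschke's theorem, $U=U_1\oplus\dots\oplus U_k$ with each $U_j$ irreducible.

The projections onto the summands, composed with $\bar R$, are linearly independent matrices that commute with $\mathcal G$. Over any field, such matrices are constant on orbitals. Hence $k\le d_0$.

Choose a basis of each $U_j$ so that the image $H_j$ of $H$ is a fixed representative of its conjugacy class. The partition is then determined by the following data.

| Data | Number of choices, at most |
|---|---|
| The sequence of dimensions of the $U_j$ | $2^{d_0\rho}$ |
| The groups $H_j$, by [13] | $p^{Ctd_0\rho}$ |
| $t$ generators of $H$ in $\prod_jH_j$, where each $H_j$ has order at most $d^n$ | $d^{\,td_0^2\rho}$ |
| A list of $d_0$ vectors whose orbits have union $\Omega$ | $p^{d_0^2\rho}$ |
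| The map $i\mapsto u_i$ from $S$ to $\Omega$ | $d^{\lvert S\rvert}$ |

Both $t$ and $\log p$ are $O(\log d)$, which gives the bound. ∎

### B.2 Proof of Theorem 7

Let $\beta=c_0\alpha^2$, $\ell=C\log(d/\beta)$ and $N=\lceil d_0^2\ell^4/\beta^2\rceil$. We use two batches of $N$ samples each.

**The estimator.** Let $v_i$ be the empirical second moment of coordinate $i$ in the first batch. Put $p_i=\min\{1,2v_i\}$ and $\rho=1+\beta^{-1}\sum_ip_i$. Almost surely, a coordinate with $p_i=0$ has a zero row in $\Sigma$, and we estimate that row by zero. Let $\widetilde\Sigma$ be the empirical second-moment matrix of the second batch.

Let $S$ contain each $i$ independently with probability $p_i$. For a matrix $B$, let $\Psi_SB$ be the $S\times S$ matrix with zero diagonal and off-diagonal entries $B_{ij}/\sqrt{p_ip_j}$.

Let $\mathcal F_S$ consist of the matrices $\Psi_SB$ of operator norm at most $\ell$, where $B$ is symmetric and constant on the classes of some partition in $\mathcal Q(S,\rho)$. Let $\Gamma^S$ be a point of $\mathcal F_S$ nearest to $\Psi_S\widetilde\Sigma$ in Frobenius norm. With clipping to $[-1,1]$ applied entrywise, define
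$$\widehat\Sigma_{ii}=v_i,\qquad \widehat\Sigma_{ij}=\sqrt{p_ip_j}\;\mathbb E_S\big[\operatorname{clip}\Gamma^S_{ij}\mid i,j\in S\big]\quad(i\ne j).$$

**Reduction to one random set.** Assume $\|\Sigma\|\le1$. The diagonal contributes at most $2\operatorname{tr}\Sigma/N$ to the risk. For the other entries, Jensen's inequality and $\Pr(i,j\in S)=p_ip_j$ give
$$\sum_{i\ne j}(\widehat\Sigma_{ij}-\Sigma_{ij})^2\le\mathbb E_S\|\operatorname{clip}\Gamma^S-\Psi_S\Sigma\|_F^2.\tag{5}$$

The left side is always at most $4d^2$. By chi-square concentration, $\Sigma_{ii}\le p_i\le4\Sigma_{ii}$ for all $i$, except with probability $\beta/d^2$. We condition on such a first batch.

The entries of $\Psi_S\Sigma$ now lie in $[-1,1]$. So clipping does not increase the error, and the squared norm in (5) is at most $4d^2$. Further events of probability $O(\beta/d^2)$ therefore cost only $O(\beta)$.

**The subsample has small operator norm.** Let $Z=(\Sigma_{ij}/\sqrt{p_ip_j})_{i,j\in S}$. Its nonzero eigenvalues are those of $\sum_{i\in S}w_iw_i^\top$, where $w_i=\Sigma^{1/2}e_i/\sqrt{p_i}$. The summands have norm at most one, and the sum has mean $\Sigma\preceq I$. The matrix Chernoff bound [20] gives
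$$\Pr(\|Z\|>\ell)\le d(e/\ell)^\ell\le\beta/d^2.$$
Fix $S$ with $\|Z\|\le\ell$.

Let $\Sigma'\in\mathrm{Fix}_{\mathcal G}$ be the spectral part of $\Sigma$ with eigenvalues above $\beta$. It has rank at most $\rho$, and $\|\Sigma-\Sigma'\|_F^2\le\beta\operatorname{tr}\Sigma$. The matrix $\Psi_S\Sigma'$ is the difference between a matrix $Z'$ with $0\preceq Z'\preceq Z$ and the diagonal of $Z'$. Its norm is therefore at most $\ell$. By Theorem 6, $\Psi_S\Sigma'\in\mathcal F_S$.

**Model selection.** Put $\Delta=\Gamma^S-\Psi_S\Sigma'$. The choice of $\Gamma^S$ gives
$$\|\Delta\|_F^2\le2\langle\Psi_S(\widetilde\Sigma-\Sigma),\Delta\rangle+2\langle\Psi_S(\Sigma-\Sigma'),\Delta\rangle.\tag{6}$$
We have $\|\Delta\|\le2\ell$. Also, $\Delta$ lies in one of $|\mathcal Q(S,\rho)|$ spaces of symmetric matrices with zero diagonal. These spaces have dimension at most $d_0+1$ and do not depend on the second batch.

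Let $h=\log|\mathcal Q(S,\rho)|+2(d_0+1)+\ell$. For a fixed $E$ in one of these spaces, $\langle\Psi_S(\widetilde\Sigma-\Sigma),E\rangle$ is a centred average of $N$ Gaussian quadratic forms with matrix $Z^{1/2}EZ^{1/2}$. By the Hanson–Wright inequality [21], with probability at least $1-2e^{-h}$,
$$|\langle\Psi_S(\widetilde\Sigma-\Sigma),E\rangle|\le C\ell\Big(\sqrt{h/N}\,\|E\|_F+(h/N)\|E\|\Big).\tag{7}$$

The right side is a norm in $E$. In each space, take a $\frac12$-net of the unit sphere of this norm, of size at most $5^{d_0+1}$. A union bound shows that (7), with twice the constant, holds on all the spaces except with probability $2e^{-\ell}$.

Substituting in (6) and using Young's inequality gives
$$\|\Gamma^S-\Psi_S\Sigma\|_F^2=O\big(\ell^2h/N+\|\Psi_S(\Sigma-\Sigma')\|_F^2\big).$$
Now $\mathbb E_S\|\Psi_S(\Sigma-\Sigma')\|_F^2\le\beta\operatorname{tr}\Sigma$. Since $\mathbb E|S|\le4\operatorname{tr}\Sigma$, Theorem 6 gives $\mathbb E_Sh=O(d_0^2\ell^2(1+\operatorname{tr}\Sigma)/\beta)$. The total risk is therefore $O(\beta)(1+\operatorname{tr}\Sigma)$, which is the claim for small $c_0$.

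**Invariance.** Call this estimator $\Phi$, and let $X$ denote the data. Draw a uniform $\pi\in\mathcal S_d$ and output $\pi^\top\Phi(\pi X)\pi$. The risk bound is unchanged, since it holds for every conjugate of $\mathcal G$. Conjugating the output by $g\in\mathcal G$ amounts to replacing $(\pi,X)$ by $(\pi g^{-1},gX)$, which has the same law. This last step does not use $\|\Sigma\|\le1$. ∎

### B.3 Proof of Proposition 8

The distribution function $F_e$ of the entry $\widehat B_e$ depends only on the orbital of $e\in[d]^2$. Let $\tau=1/(40d_0)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta$, all empirical distribution functions satisfy $\|\widehat F_e-F_e\|_\infty\le\tau$. We work on this event.

Join $e$ and $e'$ when $\|\widehat F_e-\widehat F_{e'}\|_\infty\le2\tau$. Each connected component is a union of orbitals. In each component, choose one position $e_0$. Set $B$ equal, on the whole component, to an empirical median $b$ of the entries at $e_0$. Then $B\in\mathrm{Fix}_{\mathcal G}$.

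Joined positions have true distribution functions within $4\tau$, and a component contains at most $d_0$ orbitals. Hence $\|F_e-\widehat F_{e_0}\|_\infty\le4\tau d_0=1/10$ throughout the component. So both $\Pr(\widehat B_e\le b)$ and $\Pr(\widehat B_e\ge b)$ are at least $2/5$. It follows that
$$\mathbb E(\widehat B_e-\Sigma_e)^2\ge\tfrac25(b-\Sigma_e)^2$$
for every real $\Sigma_e$. Summing over $e$ completes the proof. ∎

### B.4 Proof of Proposition 9

Put $\nu=1/100$, $\kappa=\nu^2/d$ and $D=\lceil8w^{-2}\log(1/\kappa)\rceil$. Let $q(\lambda)$ be the probability that the average of $D$ independent signs of mean $\lambda$ is at least $a+w/2$. This is a polynomial of degree at most $D$, with values in $[0,1]$ on $[-1,1]$. By Hoeffding's inequality, $q\le\kappa$ on $[-1,a]$ and $q\ge1-\kappa$ on $[a+w,1]$.

**Applying $q(F)$.** Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Write $q=\sum_{j\le D}b_jT_j$, so that $|b_j|\le2$. Given $u$, use $D$ calls with noise $\sigma=\nu/(4D^{5/2})$ to form
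$$z_0=u,\qquad z_1=Fz_0+\sigma\xi_0,\qquad z_{j+1}=2(Fz_j+\sigma\xi_j)-z_{j-1}.$$
By induction, for $j\ge1$,
$$z_j=T_j(F)u+\sigma U_{j-1}(F)\xi_0+2\sigma\sum_{i=1}^{j-1}U_{j-1-i}(F)\xi_i.$$
Since $|U_k|\le k+1$ on $[-1,1]$, the noise in $z_j$ has standard deviation at most $2\sigma D^{3/2}$ in every direction. Therefore
$$\sum_jb_jz_j=q(F)u+\zeta,$$
where $\zeta$ is Gaussian and independent of $u$. Its covariance is a polynomial $\psi(F)\preceq\nu^2I$.

**Iterating.** Draw $u_0\sim N(0,I)$, set $u_{k+1}=2(q(F)u_k+\zeta_k)$, and output $2^{-K}u_K$. The covariance of each $u_k$ is a polynomial in $F$. Its value $v_k$ at an eigenvalue $\lambda$ of $F$ satisfies
$$v_0=1,\qquad v_{k+1}=4\big(q(\lambda)^2v_k+\psi(\lambda)\big).$$

- If $\lambda\le a$, then $v_k\le8\nu^2$ for all $k\ge1$.
- If $\lambda\ge a+w$, then $(1-\kappa)^{2k}\le4^{-k}v_k\le1+\frac43\nu^2$.

Since $K\le d$, the eigenvalues of $\Sigma$ are within $2\nu^2$ of one on the range of $P$. On its kernel they are at most $8\nu^2r/d$. This gives the bounds on $\|\Sigma\|$ and $\operatorname{tr}\Sigma$, and also $\|\Sigma-P\|_F^2\le68\nu^4r\le10^{-6}r$.

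Finally, $\mathbb E\|u_k\|^2\le2\cdot4^Kr+d\le9d$ and $\|T_j(F)\|\le1$. So every call point has $\mathbb E\|z_j\|^2\le10d$. ∎

### B.5 Proof of Proposition 10

Carry out the $m$ runs in step with one another. Before each of the $n$ calls, let $v_i$ be the average of $z_i^2$ over the $m$ current call points. There are three cases.

**Case 1: $\sum_iv_i>20d$.** Report that the experiment is inadmissible.

**Case 2: otherwise, $v_i\le40\Lambda_{ii}$ for all $i$.** Each call point has $z_i^2\le mv_i$, so $x=\Lambda^{-1/2}z/\sqrt{40m}$ lies in $\mathcal X$. Play $x$ and $-x$ a total of $k=\lceil20m/(\gamma\sigma)^2\rceil$ times each. Half the difference of the average outputs is $Ax+N(0,I/(2k))$.

Subtract $\widehat Ax$ and multiply by $\sqrt{40m}\,\gamma^{-1}\Lambda^{-1/2}$. The result is $Mz$ plus Gaussian noise of known covariance. This covariance is at most $\sigma^2I$, because $\Lambda\succeq I$. Adding independent noise makes it an exact call.

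**Case 3: otherwise.** Let $\tau=1/(8d_0)$. Within each cell of $\mathcal P$, join $i$ and $j$ when $v_i\le e^{2\tau}v_j$ and $v_j\le e^{2\tau}v_i$. Return the connected components.

For the analysis, complete any interrupted runs with ideal calls. This produces $m$ independent runs. By chi-square concentration, with probability at least $1-\delta$, every $v_i$ at every step is within a factor $e^\tau$ of the true variance. On this event, a report in Case 1 is correct.

True variances are constant on orbits, so the components in Case 3 are unions of orbits. A component contains at most $d_0$ orbits, so its values of $v$ differ by a factor of at most $e^{4\tau d_0}<2$.

In Case 3, some $i$ has $v_i>40\Lambda_{ii}$. By averaging, its cell contains a $j$ with $v_j\le20d/|\mathcal P(i)|=20\Lambda_{ii}$. These two coordinates lie in different components, so the refinement is strict. ∎

### B.6 Proofs of Lemma 5 and Theorem 4

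**The fitting step.** The set $\{Q\in\mathcal L:Q\succeq0,\ \operatorname{tr}Q=1\}$ is compact and spans the symmetric part of $\mathcal L$. Choose from it a basis $Q_1,\dots,Q_k$ of maximal volume, where $k\le d_0$. By Cramer's rule, every member of the set is a combination of this basis with coefficients in $[-1,1]$. This is a barycentric spanner [22].

For each $j$, call $M$ with unit noise at $z\sim N(0,dQ_j)$. This is an admissible experiment. When $\|M\|\le1$, the statistic $\langle z,Mz+\xi\rangle/d$ has mean $\langle M,Q_j\rangle$ and variance
$$2\|Q_j^{1/2}MQ_j^{1/2}\|_F^2+1/d\le3.$$
A median of means over $O(d_0^2L)$ runs estimates the mean within $1/(10d_0)$. Let $\widehat M$ be the symmetric element of $\mathcal L$ whose inner products with the $Q_j$ equal these estimates. Then (2) holds. Applying (2) to the spectral projectors of $\widehat M$ gives $\|\widehat M\|\le1.1$, and hence $\|F\|\le1$.

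**The amplification step.** A call to $F$ with noise $\sigma$ is obtained from a call to $M$ with noise $3\sigma$. We apply Theorem 7, with $\alpha=10^{-3}$, to the outputs divided by $\sqrt2$, and double the result. Proposition 8 is then applied to independent copies of this estimate.

**The good event.** We stop the loop after at most $2d_0+\lceil\log_2(2dd_0/\varepsilon)\rceil$ iterations. There are then $O(d_0^2L^2)$ experiments. Give each use of the median of means, Proposition 8 and Proposition 10 failure probability $\delta/(Cd_0^2L^2)$. Since $d_0\le d^2$, all the resulting logarithms are $O(L)$.

These guarantees are applied conditionally on the past, to the independent runs of Proposition 10. By a union bound, they all hold with probability at least $1-\delta$. We work on this event.

**The invariants.** We check that the properties listed in Section 4.1 persist. They hold initially because $\|A\|\le d$.

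A refinement of $\mathcal P$ increases $\Lambda$. It multiplies $M$ on both sides by a diagonal contraction, so $\|M\|\le1$ persists.

Every returned matrix $B$ lies in $\mathrm{Fix}_{\mathcal G}$, whether or not the choice of $(F,a,K)$ was appropriate. Indeed, this needs only the invariance of the law in Theorem 7. Hence $\mathcal L\subseteq\mathrm{Fix}_{\mathcal G}$ persists.

The remaining update keeps $\widehat A$ in $\mathrm{Fix}_{\mathcal G}$ and replaces $M$ by $2(M-\widehat M)$. So it suffices to prove the following claim.

*Claim. If $\|M-\widehat M\|>1/2$ and $\mathcal P$ is not refined during the iteration, then some returned $B$ is not in $\mathcal L$.*

For one of the two signs, $F$ has an eigenvalue above $1/6$. It has at most $d_0$ distinct eigenvalues, so one of the $2d_0$ intervals $(a,a+w)\subset[\frac1{12},\frac16]$ contains none. Let $P$, $r$ and $K$ be as in Proposition 9 for this interval. Then $\langle F,P\rangle\ge r/12$.

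The corresponding experiment is admissible, so its runs are returned. Theorem 7 bounds the mean squared error of each covariance estimate by $4\alpha^2(1+r)\le8\alpha^2r$. By Propositions 8 and 9,
$$\|B-P\|_F\le(\sqrt{20}\,\alpha+10^{-3})\sqrt r\le\sqrt r/100.$$

Suppose that $B\in\mathcal L$. Then $Q=BB^\top$ is a positive semidefinite element of $\mathcal L$. The matrix
$$Q-P=(B-P)B^\top+P(B-P)^\top$$
has nuclear norm at most $0.03r$. Hence $\langle F,Q\rangle\ge r/12-0.03r>0.05r$. On the other hand, (2) gives
$$\langle F,Q\rangle\le\tfrac1{30}\operatorname{tr}Q\le\tfrac{1.03}{30}\,r<0.05r.$$
This contradiction proves the claim.

**Accuracy.** Both $|\mathcal P|$ and $\dim\mathcal L$ are at most $d_0$. So the loop reaches $\gamma\le\varepsilon/(2d_0)$ within the allowed number of iterations. Then, for every $x\in\mathcal X$,
$$|x^\top(A-\widehat A)x|\le\gamma\|\Lambda^{1/2}x\|^2\le\gamma\operatorname{tr}\Lambda=\gamma d|\mathcal P|\le\varepsilon d/2.$$
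Playing $x=0$ for $O(L/\varepsilon^2)$ rounds gives $\|\widehat\theta-\theta\|_\infty\le\varepsilon/2$, and we include this in the good event. Thus $\sup_{\mathcal X}|\widehat f-f|\le\varepsilon$.

**Number of rounds.** We have $D=O(d_0^2L)$. Every use of Proposition 10 therefore has
$$n=O(d_0^2L^2),\qquad m=O(d_0^4L^5),\qquad \sigma^{-2}=O(d_0^{10}L^5),\qquad \gamma^{-2}=O(d_0^2/\varepsilon^2).$$
Each use costs $O(d_0^{22}L^{17}/\varepsilon^2)$ rounds, and there are $O(d_0^2L^2)$ uses. This proves Lemma 5. ∎

**Proof of Theorem 4.** The regret of a single round is at most $3$, so the bound is trivial when $\varepsilon=1/2$. Otherwise $L=O(\log(dT))$, and exploration lasts $O(d_0^8T^{2/3}\log^5(dT))$ rounds. With probability at least $1-1/T$, the committed arm is $3\varepsilon$-optimal. The remaining rounds therefore contribute at most $3\varepsilon T+3$. ∎

## Appendix C: Scalar Feedback

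**Proof of Theorem 11, part 1.** Let $\phi=f+c$. For $x,h\in\mathcal X$,
$$\phi\big(\tfrac{x+h}2\big)-\phi\big(\tfrac{x-h}2\big)=\tfrac1d\langle h,\theta+Ax\rangle.$$
Let $H$ consist of $d$ columns of a Hadamard matrix of order $d'\in[d,2d)$. Measure the difference above for each row $h$ of $H$, and multiply the resulting vector by $(d/d')H^\top$. This gives $\theta+Ax+N(0,(2d^2/d')I)$.

Average $2d$ repetitions, and add independent noise to bring the variance to one. This simulates one round of per-agent feedback with at most $8d^2$ scalar rounds. Now apply Lemma 5.

**Parts 2 and 3.** We use two families indexed by a vector $s$ of uniform signs.

- For part 2, take $\theta=10\varepsilon s$ and $A=0$. The stabiliser of $s$ has at most six orbitals.
- For part 3, take $\theta=0$ and $A_{ij}=A_{ji}=40\varepsilon s_{ij}/\sqrt d$ for $i<j$, with zero diagonal. For small $c_0$, we have $\|A\|\le1$ with probability at least $0.95$.

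Suppose $s$ and $s'$ differ in a fraction $u$ of their entries. In both families, $\sup|f_s-f_{s'}|\ge20\varepsilon u$. This is immediate for the first family. For the second, let $\Delta$ be the difference of the two matrices. Polarisation and Khintchine's inequality give, for $d\ge4$,
$$\sup_{x\in\mathcal X}|x^\top\Delta x|\ge\tfrac12\sup_{x\in\mathcal X}\|\Delta x\|_1\ge\frac1{2\sqrt{2d}}\sum_{i,j}|\Delta_{ij}|\ge20\varepsilon ud.$$

A learner that achieves accuracy $\varepsilon$ can therefore recover all but a tenth of the signs. Allowing for failure and for invalid instances, its expected fraction of wrong signs is at most $0.1+0.1+0.05=1/4$.

Flipping one sign changes $f$ by at most $\mu=20\varepsilon/d$ in the first family, and by at most $\mu=160\varepsilon/d^{3/2}$ in the second. After $n$ rounds, Assouad's lemma and Pinsker's inequality bound the expected fraction of wrong signs below by $\frac12(1-\mu\sqrt n/2)$. Hence $n\ge\mu^{-2}$, which proves both lower bounds. ∎
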